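\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PASE}{P_{\mathrm{ASE}}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qout}{q_{\mathrm{out}}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bXi}{\boldsymbol{\Xi}}

\title{Capacity of a Lossless Nonlinear Schr\"odinger Channel with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Gaussian noise (GN) model replaces a fiber link with long memory by additive noise of variance $\PASE+\eta P^3$, which leads to the nonlinear Shannon limit. We determine the long-memory limit of capacity directly from the nonlinear Schr\"odinger equation. The link has one polarization, anomalous dispersion, lossless spans, and a fixed number of lumped noise sources. It carries long periodic frames from wavelength-multiplexed users who do not cooperate. If the memory grows while $\eta$ and $\PASE$ stay fixed, then at every fixed power $P$ the capacity per user converges to $\log_2(1+P/\PASE)$, the capacity of the linear link. For a fixed number of users, each of them attains this limit whatever power-constrained, independent signals the others send. We also let the memory grow with the prefactor of the logarithm in $\eta$ fixed. In that limit, the capacity maximized over power has a low-noise pre-log of at least $4/5$, whereas any cubic noise law gives $2/3$.
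\end{abstract}

\section{Introduction}

In a wavelength-division multiplexing (WDM) network, each receiver sees only its own band, while the Kerr effect couples all bands. For strongly dispersive links, the resulting nonlinear interference (NLI) is usually described by the Gaussian noise (GN) model \cite{splett93,poggiolini12}. This model gives the rate
\begin{equation}\label{eq:gn}
C_{\mathrm{GN}}=\log_2\Bigl(1+\frac{P}{\PASE+\eta P^3}\Bigr),
\end{equation}
where $P$ is the power per user, $\PASE$ is the amplifier noise, and $\eta$ is the NLI coefficient. The maximum over $P$ of \eqref{eq:gn}, or of similar expressions \cite{mitra01,essiambre10}, is called the \emph{nonlinear Shannon limit}.

Agrell, Alvarado, Durisi, and Karlsson \cite{agrell14} observed that \eqref{eq:gn} lets the channel memory tend to infinity before the code is optimized. They introduced a GN model with a finite memory $N$, and their numerically evaluated capacity bound for it stays away from zero at high power, even for large $N$. Their model was designed for simplicity, and they asked whether more realistic ones would allow rates well above the known ones.

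In this paper, we take the limits in the order that they advocate, for the nonlinear Schr\"odinger equation (NLSE) itself. We consider a single-polarization link with anomalous dispersion, lossless spans, a fixed number of noise sources, and periodic frames much longer than the memory. We prove that
\[
\lim_{N\to\infty}C=\log_2(1+P/\PASE)\qquad\text{for all fixed $P$, $\PASE$, and $\eta$,}
\]
where $C$ is the capacity per user without cooperation. The term $\eta P^3$ thus disappears in the long-memory limit, however large it is. The coefficient $\eta$ contains a factor that is logarithmic in $N$. A second result fixes the remaining factor instead, and shows that the nonlinear Shannon limit is then exceeded by an unbounded number of bits as the noise decreases.

The closest earlier work treats cross-phase modulation as slowly varying phase noise. Dar \emph{et al.} \cite{dar14} used its correlation in time, and Secondini \emph{et al.} \cite{secondini19} and Garc\'ia-G\'omez and Kramer \cite{garcia20} developed refined mismatched receivers. Their gains were evaluated from perturbative models or by simulation. The idea that much of the NLI has a short description comes from these papers. Rates that grow with power are known for approximate models \cite{secondini17,ghozlan15}, and capacity bounds for a first-order perturbative WDM model appear in \cite{ramachandran26}. The model of \cite{agrell14} was studied further in \cite{shenoy17}, and Wu \emph{et al.} \cite{wu26} extended the GN model to inputs with correlated energies.

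For the split-step discretization, Kramer \emph{et al.} \cite{kramer15} proved the upper bound $\log_2(1+\SNR)$, and Sefidgaran and Yousefi \cite{sefidgaran20} gave a lower bound with pre-log $1/2$. In both, one receiver sees all simulated modes. Nonlinear frequency-division multiplexing \cite{yousefi14} removes deterministic interference, but it requires a nonlinear multiplexer. We know of no earlier proof that the nonlinear Shannon limit is exceeded by an unbounded margin on the continuous NLSE with ordinary WDM, and of no earlier matching upper and lower bounds for that channel in a regime where the GN penalty does not vanish.

Sec.~\ref{sec:model} defines the channel, Sec.~\ref{sec:cap} states the results and outlines the method, and Sec.~\ref{sec:disc} discusses their scope. The proofs are in the appendices.

\emph{Notation:} We write $\E$ for expectation, $H$ for entropy, $h$ for differential entropy, and $I$ for mutual information, the last three in bits. A bar over a complex quantity denotes conjugation. The Euclidean, operator, and Hilbert--Schmidt norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_{\mathrm{HS}}$. The \emph{mean power} of a random $T$-periodic field $A$ is $\E\,T^{-1}\int_0^T|A|^2\dd t$.

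\section{Channel Modeling: The NLSE and Its Memory}\label{sec:model}

\subsection{The WDM Link}

There are $K\ge1$ adjacent channels, of which the $k$th occupies the frequencies $[(k-1)\Rs,k\Rs)$. All fields have period $T$, and $n=\Rs T$ is an integer. User $k$ sends a field $X_k$ of mean power at most $P$, made up of the $n$ Fourier modes in channel $k$. We call a field \emph{flat Gaussian} on a band if its Fourier coefficients are i.i.d.\ circularly symmetric Gaussian there and zero elsewhere.

The sum $X=\sum_kX_k$ is launched into $M\ge1$ spans of length $L/M$. In each span,
\begin{equation}\label{eq:nlse}
\partial_zA=-\ii\frac{\beta_2}{2}\partial_t^2A+\ii\gamma|A|^2A,\qquad \beta_2<0<\gamma .
\end{equation}
Smooth periodic data give a unique global smooth solution, and $\int_0^T|A|^2\dd t$ is conserved \cite{bourgain93}. After span $m$, an independent noise $W_m$ is added. It is flat Gaussian on $[0,K\Rs)$, with power $\PASE/M$ per channel. Receiver $k$ observes only the projection $Y_k$ of the final field onto channel $k$. There are no inline filters, so the spectrum may broaden freely.

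Equation \eqref{eq:nlse} describes spans whose loss is exactly compensated. After a change of variables, it also describes lossy spans with lumped amplifiers, provided that the dispersion decreases along each span in proportion to the power.

\subsection{Memory and Nonlinearity}

Besides $K$, $M$, and $n$, the channel depends on three dimensionless numbers,
\begin{equation}\label{eq:par}
\SNR=\frac{P}{\PASE},\qquad N=\pi|\beta_2|L\Rs^2,\qquad \kappa=\eta_0P^2,\quad\text{where }\eta_0=\frac{\gamma^2L}{|\beta_2|\Rs^2}.
\end{equation}
Here $N$ is the one-sided memory in symbols, as in \cite[Sec.~II-E]{agrell14}. For a lossless link, the GN coefficient has the form \cite[Sec.~II-C]{agrell14}, \cite{bosco12}
\begin{equation}\label{eq:eta}
\eta=c_1\eta_0\ln(c_2K^2N),
\end{equation}
with positive numerical constants $c_1$ and $c_2$ whose values do not matter here. We use \eqref{eq:eta} only to compare our results with \eqref{eq:gn}.

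\section{Channel Capacity}\label{sec:cap}

\subsection{Preliminaries}

With $Y=(Y_1,\dots,Y_K)$, define
\[
C=\liminf_{n\to\infty}\ \sup\frac1{Kn}\sum_{k=1}^KI(X_k;Y_k),\qquad
C^{+}=\limsup_{n\to\infty}\ \sup\frac1{Kn}I(X;Y).
\]
The first supremum is over independent inputs of mean power at most $P$ each. The second is over all inputs in $[0,K\Rs)$ of mean power at most $KP$. Independence gives $C\le C^+$.

Repeated use of a frame forms a memoryless interference channel. By the coding theorem \cite{cover06}, the rates $I(X_k;Y_k)/n$ are achievable simultaneously with separate encoders and decoders. The quantity $C^+$ bounds the rate per user even when all transmitters and all receivers cooperate. In both definitions, the frame length tends to infinity before the memory does.

\subsection{The Long-Memory Limit}

\begin{theorem}\label{th:cap}
Consider the link in Sec.~\ref{sec:model}, and fix $M$, $\SNR>0$, and $\delta>0$. There is a $\kappa_0>0$, and for every $K$ there is an $N_0$, such that
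\[
\log_2(1+\SNR)-\delta\ \le\ C\ \le\ C^+\ \le\ \log_2(1+\SNR)+\delta
\]
whenever $\kappa\le\kappa_0$ and $N\ge N_0$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:cap}.\end{IEEEproof}

The threshold $\kappa_0$ depends on neither $N$ nor $K$. In the GN model, the ratio of NLI to signal is $c_1\kappa\ln(c_2K^2N)$, which is unbounded over the range of the theorem. So is its interchannel part, of order $\kappa\ln K$, which single-channel backpropagation does not remove.

\begin{corollary}\label{cor:limit}
Fix $K$, $M$, $P$, $\PASE$, and the coefficient $\eta$ in \eqref{eq:eta}. As $N\to\infty$, both $C$ and $C^+$ converge to $\log_2(1+P/\PASE)$.
\end{corollary}
\begin{IEEEproof}By \eqref{eq:eta}, $\kappa\to0$.\end{IEEEproof}

Rates in WDM generally depend on how the interfering users behave \cite{agrell15}. The next theorem, from which both bounds in Theorem~\ref{th:cap} are derived, holds for every such behavior.

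\begin{theorem}\label{th:lb}
Fix $M$, $\SNR>0$, $D\ge1$, and $\delta>0$. There is a $\kappa_0>0$, and for every $K$ there is an $N_0$, such that the following holds for $\kappa\le\kappa_0$ and $N\ge N_0$. Let $\mcK$ be a set of at least $K/D$ adjacent channels whose users send independent flat Gaussian signals of power $P$. Let the rest of the launched field be a smooth random field $A_0$, independent of these signals and of the noise. Assume that $A_0$ has mean power at most $DKP$ and that its projection onto the channels in $\mcK$ is deterministic. Then
\[
\frac1{|\mcK|n}\sum_{k\in\mcK}I(X_k;Y_k)\ge\log_2(1+\SNR)-\delta
\]
for all $n$ above a threshold that does not depend on $A_0$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lb}.\end{IEEEproof}

\begin{remark}
Take $\mcK=\{k\}$ and $D=K$. In the limit of Corollary~\ref{cor:limit}, user $k$ then attains $\log_2(1+\SNR)$ against any independent interferers of power at most $P$ each. This includes the nonstationary and heavy-tailed inputs studied in \cite{agrell14}.
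\end{remark}

\subsection{Lower Bound at Fixed Nonlinearity}

Theorem~\ref{th:cap} does not say how small $\kappa$ must be. Under a cubic noise law, the rate departs from $\log_2\SNR$ when $\kappa$ is of order $\SNR^{-1}$. We show that for long memory, the full pre-log persists up to $\kappa$ of order $\SNR^{-1/2}$.

\begin{theorem}\label{th:prelog}
For every $M$ and $\delta\in(0,1)$, there is a constant $c$ such that for all fixed $K$, $\SNR$, and $\kappa$,
\[
\liminf_{N\to\infty}C\ \ge\ (1-\delta)\log_2\min\{\SNR,\kappa^{-2}\}-c .
\]
The bound is attained with flat Gaussian inputs.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:prelog}.\end{IEEEproof}

\begin{corollary}\label{cor:prelog}
For fixed $K$, $M$, and $\eta_0$,
\[
\liminf_{\PASE\to0}\ \frac{\sup_P\liminf_{N\to\infty}C}{\log_2(1/\PASE)}\ \ge\ \frac45 .
\]
For \eqref{eq:gn} with any fixed $\eta>0$, the corresponding limit is $2/3$.
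\end{corollary}
\begin{IEEEproof}
Choose $P=(\PASE/\eta_0^2)^{1/5}$, for which $\SNR=\kappa^{-2}=\eta_0^{-2/5}\PASE^{-4/5}$, and let $\delta\to0$. The maximum of \eqref{eq:gn} is at $P=(\PASE/2\eta)^{1/3}$.
\end{IEEEproof}

\subsection{Method}

The nonlinear phase $\gamma PL=\sqrt{\kappa N/\pi}$ diverges in both corollaries, so we do not expand the solution in powers of $\gamma$. Instead, we divide the time--frequency plane into cells and measure each cell with a nonlinear filter. This filter is the Zakharov--Shabat system \cite{zs72} at a complex spectral parameter. Four facts are proved about it.
\begin{enumerate}
\item For any field of bounded power, the filter is close to its unperturbed form in most cells. This is a version of the classical trace formula, whose use at complex spectral parameters we take from \cite{koch18,killip18}.
\item Its outputs are almost conserved over a span, with an error that does not depend on the bandwidth. The identity behind this is an analogue of Jerrard's identity for vortex filaments \cite[Lemma~1]{jerrard15}, which are related to the NLSE by Hasimoto's transform \cite{hasimoto72}.
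\item An added Gaussian field changes the outputs almost linearly.
\item A receiver can compute the outputs from its own band and side information of small rate. The effect of all other bands is compressed by random sampling, as in Maurey's method \cite{pisier81} and Campbell's random product formula \cite{campbell19}.
\end{enumerate}
The side information is only a device in the proofs. Its entropy is subtracted, so the bounds hold for receivers that do not have it.

\section{Discussion and Conclusions}\label{sec:disc}

For the link considered here, the warning in \cite{agrell14} against using infinite-memory models in capacity analysis is justified in the strongest sense. The long-memory limit of the capacity is the capacity of the linear channel, and cooperation between users adds nothing to it. The logarithm in \eqref{eq:eta} measures a distortion that has a large variance but costs few bits to describe.

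The results are asymptotic, and our constants are too large to predict the gain on a practical link. They also do not decide what happens when $P\to\infty$ on one fixed link, since $N$ grows first. We have no upper bound that matches the pre-log $4/5$.

The proof uses the integrability of each span and a union bound over the noise sources. It therefore does not cover continuously distributed noise, or loss at constant dispersion. Normal dispersion and dual polarization also remain open.

\appendices

\section{A Nonlinear Filter Bank}\label{app:bank}

\subsection{Normalization}

We work in the setting of Theorem~\ref{th:lb}, increasing $D$ if necessary so that $\SNR\ge1/D$. The letter $c$ denotes constants that depend only on $M$ and $D$, and further dependencies are shown by subscripts. For a small $\mu>0$, put
\[
J=\lceil\ln^4(1/\mu)\rceil,\qquad \varepsilon=e^{-\sqrt J}.
\]
We write $a\lesssim b$ for $a\le cJ^cb$. As $\mu\to0$, $J$ grows more slowly than any power of $1/\mu$, and $\varepsilon$ decays faster than any power of $\mu$.

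Measure time in units of $t_0=\mu|\beta_2|\Rs/(\gamma P)$ and distance in units of $2t_0^2/|\beta_2|$. The field $q=t_0\sqrt{\gamma/|\beta_2|}\,A$ satisfies
\begin{equation}\label{eq:nls}
q_z=\ii(q_{tt}+2|q|^2q).
\end{equation}
The Gaussian signal, from now on denoted by $X$, has spectral density $\mu$. The total noise density, the link length, and the total bandwidth become
\begin{equation}\label{eq:scale}
\nu=\frac{\mu}{\SNR},\qquad \zeta=\frac{\kappa}{2\mu^2},\qquad \Lambda=K\mu\sqrt{\frac{N}{\pi\kappa}} .
\end{equation}
We keep the letter $T$ for the normalized period, so $n=\Lambda T/K$, and we write $q_0$ for the normalized $A_0$. Everywhere on the link, the mean power is at most $c\mu\Lambda\le\Lambda$.

Throughout, $\mu$ is small in terms of $M$ and $D$, then $\Lambda$ is large in terms of $\mu$ and $K$, and $T\ge J^2$ is arbitrary. No threshold depends on $\zeta$ or on the law of $q_0$.

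\subsection{Cells}

Let $\chi$ be real, smooth, and supported in $[J,2J+1]$, with $\sum_{i\in\mathbb Z}\chi^2(s+iJ)=1$ and with derivative bounds independent of $J$. For $0\le j<J$, put
\[
b_j(s)=J^{-1/2}\chi(s)e^{-2\pi\ii js/J},\qquad \varphi_j=b_j'-b_j .
\]
Let $\upsilon$ be uniform on $[0,1)$ and independent of all fields. It is known to the receivers, and all information quantities are conditioned on it. The \emph{subcarriers} are the numbers $\xi=2\pi(l+\upsilon)$, where $l$ ranges over the integers for which $[l,l+1]$ lies in a channel of $\mcK$, at distance at least $\Lambda/(KJ)$ from the edges of that channel and at least $\Lambda/J$ from the edges of the union of these channels.

A \emph{cell} is a pair $(\xi,i)$ with $0\le i<\lfloor T/(J+1)\rfloor$. Put $\tau_i=i(J+1)$. The functions
\begin{equation}\label{eq:basis}
b_j(t-\tau_i)e^{-\ii\xi t},
\end{equation}
wrapped onto $\R/T\mathbb Z$, are orthonormal. If $n_k$ of them belong to channel $k$, then $n_k\le n$ and
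\begin{equation}\label{eq:count}
\sum_{k\in\mcK}n_k\ge(1-c/J)|\mcK|n .
\end{equation}
The \emph{fraction} of cells with some property always means the expected fraction.

\subsection{The Filter}

For a smooth periodic field $q$ and a real $\xi$, put $p(t)=q(t)e^{-\ii\xi t}$ and consider
\begin{equation}\label{eq:filter}
u'=(Q[p]-\Pi)u,\qquad Q[p]=\begin{pmatrix}0&p\\-\bar p&0\end{pmatrix},\quad \Pi=\diag(0,1).
\end{equation}
Since $(|u|^2)'=-2|u_2|^2$, the propagator $U(t,s)$ is a contraction for $t\ge s$. Its determinant is $e^{s-t}$, and for $q=0$ it equals $U_0(t,s)=\diag(1,e^{s-t})$. The vector $w=(u_1,e^{-\ii\xi t}u_2)$ solves the periodic system
\begin{equation}\label{eq:w}
w'=(Q[q]-\lambda\Pi)w,\qquad\lambda=1+\ii\xi .
\end{equation}
A \emph{dominant solution} $\hat u$ of \eqref{eq:filter} is a nonzero solution for which $w(t+T)=\varrho w(t)$, where $\varrho$ is a Floquet multiplier of largest modulus. We select one measurably. Define
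\[
g(u)=\frac{\overline{u_1u_2}}{|u|^2},\qquad x(t)=t+\ln|\hat u(t)|^2,\qquad d=1-x'=\frac{2|\hat u_2|^2}{|\hat u|^2}\in[0,2].
\]
Thus $|x'|\le1$, and $x(t+T)=x(t)+\ell$ with $\ell=T+2\ln|\varrho|$.

A \emph{mark} is a pair $(\tau,v)$ of a time and a unit vector in $\mathbb C^2$. Let $\omega$ be smooth, equal to $0$ on $[0,1/8]$ and to $1$ on $[1/4,\infty)$. The \emph{filter outputs} at the mark are
\begin{equation}\label{eq:F}
F_j(q)=\int_0^{4J}\Phi_j\bigl(s,U(\tau+s,\tau)v\bigr)\dd s,\qquad
\Phi_j(s,u)=\varphi_j(s+\ln|u|^2)\,g(u)\,\omega(|u|).
\end{equation}
On $|u|\le2$, each derivative of $\Phi_j$ is bounded independently of $J$, and $\Phi_j$ vanishes unless $J-2\le s\le2J+6$. The marks $(\tau+T,v)$ and $(\tau,\diag(e^{\ii\xi T/2},e^{-\ii\xi T/2})v)$ have the same outputs, and we identify them.

A \emph{marking} assigns marks to some of the cells, in a way that may depend on all random variables. We require that on each subcarrier, the times be at least $2$ apart modulo $T$ and in the same cyclic order as the cells.

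\subsection{Most Marks Are Regular}

\begin{lemma}\label{lem:trace}
For every smooth periodic $q$ and all $s\le t$,
\[
\int_\R\|U(t,s)-U_0(t,s)\|^2\dd\xi\le c\int_s^t|q|^2,\qquad
\int_\R\int_0^Td\dd t\dd\xi\le2\pi\int_0^T|q|^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $a(\lambda)$ be the $(1,1)$ entry of the propagator of \eqref{eq:w} over $[s,t]$, and let $\mathcal E=\int_s^t|q|^2$. The function $a$ is entire, and $|a|\le1$ for $\mathrm{Re}\,\lambda\ge0$. With $w(s)=(1,0)$,
\[
1-a(\lambda)=\iint_{s<s'<t'<t}q(t')e^{-\lambda(t'-s')}\bar q(s')w_1(s')\dd s'\dd t' .
\]
Young's inequality gives $|1-a(\lambda)|\le\mathcal E/\lambda$ for $\lambda>0$. Both $f=\mathrm{Re}(1-a)$ and $f=-\ln|a|$ are nonnegative and superharmonic in the right half-plane. Hence, for $y>0$,
\[
f(1+y)\ge\frac1\pi\int_\R\frac{y\,f(1+\ii\xi)}{y^2+\xi^2}\dd\xi .
\]
Multiplying by $y$ and letting $y\to\infty$ gives $\int f(1+\ii\xi)\dd\xi\le\pi\mathcal E$ in both cases.

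Since $U$ is a contraction with $U_{11}=a$, each of $|1-a|^2$, $|U_{12}|^2$, and $|U_{21}|^2$ is at most $2\,\mathrm{Re}(1-a)$. Moreover, $U_{22}-e^{s-t}=U_{22}(1-a)+U_{12}U_{21}$. This proves the first bound.

For the second, let $a_l$ correspond to the interval $[0,lT]$. The spectral radius formula gives $-\ln|\varrho|\le\liminf_l(-l^{-1}\ln|a_l|)$. Apply Fatou's lemma and use $\int_0^Td\dd t=-2\ln|\varrho|$.
\end{IEEEproof}

A dominant solution is \emph{straight} at $\tau$ if $\int_{\tau-r}^{\tau+r}d\le\sqrt\mu\,r$ for all $r\ge1$. In that case $\ell>0$ and
\begin{equation}\label{eq:straight}
|x(t)-x(\tau)-(t-\tau)|\le\sqrt\mu\,\max\{1,|t-\tau|\}\qquad\text{for all }t\in\R .
\end{equation}
In particular, $|\hat u(t)|\ge\frac34|\hat u(\tau)|$ on the \emph{window} $[\tau,\tau+4J]$. A mark $(\tau,v)$ with $v$ parallel to $\hat u(\tau)$ is \emph{regular} if
\begin{equation}\label{eq:reg}
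\hat u\text{ is straight at }\tau,\qquad
\iint_{\tau\le s\le t\le\tau+4J}\|U-U_0\|^2\dd s\dd t\le\sqrt\mu,\qquad
\int_\tau^{\tau+4J}|q|^2\le\Lambda .
\end{equation}

\begin{lemma}\label{lem:reg}
Let $q$ be independent of $\upsilon$, with mean power at most $c\mu\Lambda$. For any marking and any choice of dominant solutions, the fraction of cells whose marks violate a condition in \eqref{eq:reg} is $\lesssim\sqrt\mu$.
\end{lemma}
\begin{IEEEproof}
If $\hat u$ is not straight at $\tau$, the Hardy--Littlewood maximal function of $d$ exceeds $\sqrt\mu/4$ on $[\tau-1,\tau+1]$. By the maximal inequality, a subcarrier has at most $c\mu^{-1/2}\int_0^Td$ such marks. A point lies in at most $cJ$ windows. Hence the other two conditions fail for at most
\[
\frac{cJ}{\sqrt\mu}\int_0^T\!\!\int_s^{s+4J}\|U-U_0\|^2\dd t\dd s+\frac{cJ}\Lambda\int_0^T|q|^2
\]
marks. These bounds do not involve the marking. Summing over subcarriers and averaging over $\upsilon$ turns the $\xi$-dependent terms into integrals, to which Lemma~\ref{lem:trace} applies. The expected total is $\lesssim\sqrt\mu\,\Lambda T$, while there are at least $\Lambda T/(cJ)$ cells.
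\end{IEEEproof}

\subsection{Propagation over a Span}

For a dominant solution with $\ell>0$ and a \emph{level} $y\in\R$, put
\[
G_j(y)=\int_\R\varphi_j(x(t)-y)\,g(\hat u(t))\dd t .
\]
The integrand has compact support.

\begin{lemma}\label{lem:span}
Suppose that a dominant solution at the start of a span has $\ell>0$. Then there is a dominant solution at its end, with the same $\ell$, such that
\[
\sum_i\max_j\bigl|G_j^{\mathrm{end}}(y_i)-G_j^{\mathrm{start}}(y_i)\bigr|\le cJ\zeta T
\]
for all levels $y_i$ for which the points $y_i+l\ell$, $l\in\mathbb Z$, are at least $2$ apart.
\end{lemma}
\begin{IEEEproof}
By Galilean invariance, $p(t,z)=e^{-\ii\xi t-\ii\xi^2z}q(t+2\xi z,z)$ solves \eqref{eq:nls}. This is the compatibility condition of the Lax pair
\[
\psi_t=\begin{pmatrix}\frac12&p\\-\bar p&-\frac12\end{pmatrix}\psi,\qquad
\psi_z=\ii\begin{pmatrix}\frac12+|p|^2&p_t+p\\ \bar p_t-\bar p&-\frac12-|p|^2\end{pmatrix}\psi .
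\]
Let $\psi$ be the solution with $\psi(t,0)=e^{t/2}\hat u(t)$, and put $x=\ln|\psi|^2$. The vector $\diag(1,e^{-\ii\xi T})\psi(t+T,z)$ solves the same pair, so it is the same multiple of $\psi$ for all $z$. Thus $\ell$ is constant. The two multipliers of the $t$-equation have reciprocal moduli, so the solution stays dominant. At the end of the span, $p$ differs from $qe^{-\ii\xi t}$ by a time shift and a constant phase. Undoing these shifts $\psi$ in time and multiplies its components by opposite phases, which does not change $G_j$.

Put $r=\psi_1\psi_2$ and $\sigma=p\psi_2^2+\bar p\psi_1^2$. The Lax pair gives
\begin{align*}
r_t&=p\psi_2^2-\bar p\psi_1^2, & \sigma_t&=p_t\psi_2^2+\bar p_t\psi_1^2-r_t,\\
(|\psi|^2)_t&=|\psi_1|^2-|\psi_2|^2, & (|\psi|^2)_z&=2\ii(p\bar\psi_1\psi_2-\bar p\psi_1\bar\psi_2),
\end{align*}
and therefore $r_z=\ii(\sigma_t+2r_t)$ and $rx_z=\ii(r_t+x_t\sigma)$. For any smooth $f=f(x)$, it follows that
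\[
(fr)_z=\ii\,\partial_t\bigl[f\sigma+(2f+f')r\bigr]-\ii(2f'+f'')\,x_t\,r .
\]
Take $f(x)=\bar\varphi_j(x-y)e^{-x}$, integrate over $t$, and conjugate:
\begin{equation}\label{eq:key}
\partial_zG_j(y)=\ii\int_\R(\varphi_j''-\varphi_j)(x-y)\;x_t\;g(\psi)\dd t .
\end{equation}
The field $p$ no longer appears. Since $|x_t|\le1$ and $|g|\le1$, the right side is at most $c$ times the measure of $\{t:x-y\in[J,2J+1]\}$. The sum of these measures over the $y_i$ is
\[
\int_0^T\#\bigl\{(i,l):x(t,z)-y_i-l\ell\in[J,2J+1]\bigr\}\dd t\le cJT .
\]
Integration over $z$ completes the proof.
\end{IEEEproof}

\subsection{Adding a Gaussian Field}

A flat Gaussian field of density $\nu'$ is $\sqrt{\nu'}$ times a band projection of standard complex white noise $\Xi$. Let $\nabla$ denote the gradient with respect to $\Xi$. For a smooth function $f$ of finitely many coordinates of $\Xi$, let $f^{(r)}$ be its $L^2$ projection onto polynomials of degree at most $r$. The Hermite expansion gives
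\begin{equation}\label{eq:poinc}
\E|f-f^{(r)}|^2\le c_r\,\E\|\nabla^{r+1}f\|_{\mathrm{HS}}^2,\qquad \E|\nabla f^{(r)}|^2\le\E|\nabla f|^2 .
\end{equation}
For $r=0$, the first bound is the Gaussian Poincar\'e inequality.

\begin{lemma}\label{lem:noise}
Fix a field $q$, a subcarrier $\xi$, and a regular mark $(\tau,v)$. Let $W$ be flat Gaussian with density $\nu'\le D\mu$, either on the whole WDM band or on the channels in $\mcK$. There is a phase $\theta$, not depending on $W$, such that
\[
Z_j=e^{-2\ii\theta}\int b_j(t-\tau)e^{-\ii\xi t}W(t)\dd t,\qquad \Delta_j=F_j(q+W)-F_j(q)-Z_j
\]
satisfy
\begin{equation}\label{eq:lin}
\E|\Delta_j|^2+\E|\nabla\Delta_j|^2\lesssim\nu'\sqrt\mu .
\end{equation}
Replacing $v$ by $e^{-\ii\theta}v$ makes the phase zero. Furthermore, for $s\le t$ in the window and $r\ge1$,
\begin{equation}\label{eq:aux}
\E\|U^{q+W}(t,s)-U^{q}(t,s)\|^2\lesssim\nu',\qquad \|\nabla^rF_j(q+W)\|_{\mathrm{HS}}^2\le c_rJ^2(\nu'J)^r .
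\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Kernels.} By Duhamel's formula, the $r$th variation of $U(t,s)$ with respect to $p$ is a sum of ordered integrals of
\[
U(t,s_r)Q[\delta p(s_r)]U(s_r,s_{r-1})\cdots Q[\delta p(s_1)]U(s_1,s).
\]
All propagators here are contractions. Let $f$ be $F_j$ or an entry of $U(t,s)$. For every $p$, the $r$th variational derivatives of $f$ with respect to $p$ and $\bar p$ then have kernels on the window that are bounded by $c_rJ$. This proves the second bound in \eqref{eq:aux}. By \eqref{eq:poinc}, it also shows that $f(q+W)$ has variance $\lesssim\nu'$.

Let $\mathcal H(t',s')$ be the kernel of $\delta^2f/\delta p(t')\,\delta\bar p(s')$. As a function of $t'$, it has at most three jumps. Between them, \eqref{eq:filter} gives $|\partial_{t'}\mathcal H|\le cJ(1+|p(t')|)$.

\emph{The mean.} The covariance of $We^{-\ii\xi t}$ is $\nu'k(t'-s')$, where
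\[
k(y)=\frac{e^{\ii a_1y}-e^{-\ii a_2y}}{2\ii T\sin(\pi y/T)},\qquad \Lambda/J\le a_1,a_2\le7\Lambda .
\]
Gaussian integration by parts gives
\[
\E f(q+W)-f(q)=\nu'\int_0^1\E\iint\mathcal H(t',s')\,k(t'-s')\dd t'\dd s'\dd\alpha,
\]
with $\mathcal H$ evaluated at $q+\sqrt\alpha\,W$. We have $|k|\le\Lambda$, and $1/(T\sin(\pi y/T))$ is decreasing and at most $1/(2y)$ on $(0,4J]$. Hence $|\int_y^{4J}k|\le cJ/(1+\Lambda y)$ for $0\le y\le4J$, and similarly for negative $y$. Integrate by parts in $t'$ on each side of $s'$, and then use the Cauchy--Schwarz inequality:
\[
\Bigl|\int\mathcal H\,k\dd t'\Bigr|\lesssim1+\int_\tau^{\tau+4J}\frac{|q|+|W|}{1+\Lambda|t'-s'|}\dd t'
\lesssim1+\Bigl(\frac1\Lambda\int_\tau^{\tau+4J}\bigl(|q|^2+|W|^2\bigr)\Bigr)^{1/2}.
\]
By the last condition in \eqref{eq:reg}, $|\E f(q+W)-f(q)|\lesssim\nu'$. Together with the variance bound, this proves the first bound in \eqref{eq:aux}. It also gives $|\E\Delta_j|\lesssim\nu'$.

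\emph{The gradient.} Put $u(t)=U^q(t,\tau)v$. On the window, straightness gives $1-|u|^2\lesssim\sqrt\mu$ and $\int|u_2|^2\lesssim\sqrt\mu$. Also $|u_1(t)-u_1(s)|\le\|U(t,s)-U_0(t,s)\|$, so by \eqref{eq:reg} the variance of $u_1$ over the window is $\lesssim\sqrt\mu$. Let $\theta$ be the argument of the mean of $u_1$, and let $u^0=(e^{\ii\theta},0)$. Then $\int|u-u^0|^2\lesssim\sqrt\mu$.

The first variation of $F_j$ is
\[
\iint_{s<t}\partial_u\Phi_j(t-\tau,u(t))\bigl[U(t,s)Q[\delta p(s)]u(s)\bigr]\dd s\dd t .
\]
If $(u,U)$ is replaced by $(u^0,U_0)$, this becomes
\[
-e^{-2\ii\theta}\iint_{s<t}\varphi_j(t-\tau)e^{s-t}\delta p(s)\dd s\dd t=e^{-2\ii\theta}\int b_j(s-\tau)\,\delta p(s)\dd s,
\]
which is the variation of $Z_j$. The integrand is Lipschitz in $u(t)$, $U(t,s)$, and $u(s)$. At the field $q+W$, their mean-square distances from $u^0$ and $U_0$ over the window are $\lesssim\sqrt\mu+\nu'$, by \eqref{eq:reg} and \eqref{eq:aux}. Hence $\E|\nabla\Delta_j|^2\lesssim\nu'\sqrt\mu$. The Poincar\'e inequality and the bound on $\E\Delta_j$ now give \eqref{eq:lin}.
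\end{IEEEproof}

\subsection{Computing the Outputs from One Channel}

\begin{lemma}\label{lem:demux}
Let $q$ be a smooth random field of mean power at most $\Lambda$, with any marking. For each $k\in\mcK$, there is a message $S_k$ of at most $cnJ^{-1/2}$ bits with the following property. From $S_k$ and the projection of $q$ onto channel $k$, one can estimate the outputs $F_j(q)$ of the marked cells in that channel. The fraction of all cells with an error larger than $\varepsilon$ for some $j$ is at most $\mu$.
\end{lemma}
\begin{IEEEproof}
In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\Lambda\to\infty$ with $\mu$ and $K$ fixed, uniformly in $T$ and in the law of $q$. Write $q=\qin+\qout$, where $\qin$ is the projection onto channel $k$.

\emph{Step 1: Reducing the other bands to a bounded perturbation.} Put $B=\Lambda/(KJ)$. Let $\vartheta$ be smooth, equal to $0$ near the origin and to $1$ outside $[-1,1]$. The inverse Fourier transform $\phi$ of $\vartheta(y)/(\ii y)$ is bounded and rapidly decaying. Define
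\[
a_\xi(t)=\int_\R e^{\ii\xi s}\phi(Bs)\,\qout(t-s)\dd s,\qquad
a_*(t)=\int_\R(1+|Bs|)\,|\phi(Bs)|\,|\qout(t-s)|\dd s .
\]
For a subcarrier in channel $k$, we have $a_\xi'-\ii\xi a_\xi=\qout$. For all $\xi$, we have $|a_\xi|+B|\partial_\xi a_\xi|\le a_*$. Young's inequality gives $\|a_*\|_{L^2}\le c\|\qout\|_{L^2}/B$ over a period.

Substitute $w=e^{\mathsf A}\tilde w$ in \eqref{eq:w}, where $\mathsf A=Q[a_\xi]$. The matrix $e^{\mathsf A}$ is unitary, and $\mathsf A'=Q[\qout]-\ii\xi(\Pi\mathsf A-\mathsf A\Pi)$. Using $e^{-\mathsf A}(e^{\mathsf A})'=\int_0^1e^{-s\mathsf A}\mathsf A'e^{s\mathsf A}\dd s$, we obtain
\begin{gather}
\tilde w'=(Q[\qin]-\lambda\Pi+\mathsf E_\xi)\tilde w,\label{eq:wt}\\
\mathsf E_\xi=e^{-\mathsf A}(Q[q]-\Pi)e^{\mathsf A}-\int_0^1e^{-s\mathsf A}Q[\qout]e^{s\mathsf A}\dd s-Q[\qin]+\Pi .\notag
\end{gather}
The last expression is Lipschitz in $\mathsf A$ and vanishes at $\mathsf A=0$. Hence, with $E_*=c\,a_*(1+|\qin|+|\qout|)$,
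\[
\|\mathsf E_\xi\|\le E_*,\qquad\|\mathsf E_\xi-\mathsf E_{\xi'}\|\le E_*|\xi-\xi'|/B .
\]
The system \eqref{eq:wt} is contractive, and it remains so if $\mathsf E_\xi$ is replaced by any $\mathsf E_{\xi'}$. By the Cauchy--Schwarz inequality,
\[
\E\int_0^T\bigl(E_*+\Lambda a_*^2+|\qin|^2/\Lambda\bigr)\dd t=O(T).
\]
For an integer $0\le l\le\lceil T\rceil$, call the interval $[l,l+4J]$ \emph{light} if the integral of this integrand over it is at most $b$. Choose $b$ independently of $\Lambda$ and so large that the expected proportion of other intervals is at most $\mu^2$.

\emph{Step 2: Sampling the perturbation.} Condition on $q$ and $\upsilon$, and fix a light interval. Let $\xi'$ be the multiple of $\sqrt\Lambda$ nearest to $\xi$. Let $\tilde U$ be the propagator of \eqref{eq:wt}, and let $U^\circ$ be the one with $\mathsf E_{\xi'}$ in place of $\mathsf E_\xi$. On the interval, $\|\tilde U-U^\circ\|=O(\Lambda^{-1/2})$.

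Draw a Poisson process $\mathcal N$ on the interval with intensity $\Lambda^{1/4}E_*(t)$, common to all subcarriers of the channel. Let $\hat U(t)$ start from the identity at time $l$ and evolve with the generator $Q[\qin]-\lambda\Pi$ between the points. At each point, multiply it on the left by $\mathrm{Id}+\mathsf J$, where $\mathsf J=\mathsf E_{\xi'}/(\Lambda^{1/4}E_*)$. Then
\[
\hat U(t)-U^\circ(t,l)=\int_l^tU^\circ(t,s)\,\mathsf J(s)\,\hat U(s-)\bigl(\mathcal N(\mathrm{d}s)-\Lambda^{1/4}E_*(s)\dd s\bigr).
\]
Since $\|\mathsf J\|\le\Lambda^{-1/4}$, the Poisson generating function gives $\E\|\hat U(s)\|^2\le e^{3b}$. The isometry for compensated Poisson integrals then yields
\[
\E\|\hat U(t)-U^\circ(t,l)\|^2\le c\,b\,e^{3b}\Lambda^{-1/4}=o(1).
\]

With probability $1-o(1)$, there are at most $2b\Lambda^{1/4}$ points. In that case, include in $S_k$ their times, in order, and the matrices $\mathsf J$ for all $O(\sqrt\Lambda)$ values of $\xi'$, rounded to multiples of $\Lambda^{-3}$. All partial products are $O(1)$, and the integral of $|\lambda|+|\qin|$ over a time $\Lambda^{-3}$ is $O(\Lambda^{-1})$. Rounding therefore changes $\hat U$ by $o(1)$ in $L^1(\mathrm{d}t)$. Over all intervals, and with one flag per interval, this costs $O(T\Lambda^{3/4}\ln\Lambda)=o(n)$ bits.

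\emph{Step 3: Describing the marks.} Take $\tau\in[0,T)$ and $l=\lceil\tau\rceil$. On each subcarrier, the integers $l$ are distinct. Include in $S_k$ the set of marked cells, the set of their integers $l$, and the cyclic shift that matches the two sets. This takes at most $c\ln J$ bits per cell. For each mark, also include $l-\tau$ and the vector $\tilde w(l)$ that corresponds to $u(\tau)=v$, both to precision $\varepsilon/J^2$. This takes at most $c\sqrt J$ bits per cell. There are at most $n/J$ cells in the channel, so $S_k$ has the stated length.

The receiver propagates $\tilde w(l)$ with $\hat U$, uses the result in place of $w$, and evaluates \eqref{eq:F}. On a light interval, $\int|w-\tilde w|\le\int a_*=o(1)$. Since $\Phi_j$ is Lipschitz, the error is at most $\varepsilon$ as soon as $\int\|\hat U-\tilde U\|\le\varepsilon/J$. For each pair $(l,\xi)$ with a light interval, this fails with probability $o(1)$. The event does not involve the marking, and there are at most $cJ$ pairs per cell. The fraction of affected cells is thus at most $cJ(\mu^2+o(1))\le\mu$.
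\end{IEEEproof}

\section{Following a Cell through the Link}\label{app:link}

Give cell $(\xi,i)$ the initial mark $(\tau_i,v)$, where $v$ is parallel to the dominant solution for $q_0$. If the mark is regular, choose the phase of $v$ so that $\theta=0$. For this mark, and suppressing the indices of the cell and $j$, put
\[
V_0=F_j(q_0),\qquad V=F_j(q_0+X),\qquad Z_0=\int b_j(t-\tau_i)e^{-\ii\xi t}X(t)\dd t .
\]

\begin{lemma}\label{lem:link}
There are variables $Z_1,\dots,Z_M$ such that, given everything that precedes $W_m$, $Z_m$ has mean zero and variance at most $\nu/M$. There are also estimates $\hat V$, computed from $Y_k$ and at most $cnJ^{-1/2}$ further bits. Outside a fraction $\mu^{1/5}$ of the cells, for all $j$,
\begin{align}
|V-V_0-Z_0|&\le\mu^{1/2}\mu^{1/9},\label{eq:in}\\
\Bigl|\hat V-V-\sum_{m=1}^MZ_m\Bigr|&\le\nu^{1/2}\mu^{1/9}+\zeta/\mu+2\varepsilon .\label{eq:out}
\end{align}
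\end{lemma}
\begin{IEEEproof}
We move the marks along the link and discard some cells on the way. Just before $X$ or any $W_m$ is added, we discard the cells whose marks are not regular. Marks are kept unchanged during the addition. Lemma~\ref{lem:noise}, applied conditionally on the past, defines $Z_m$ for the surviving cells, and we put $Z_m=0$ for the others. By Markov's inequality, the error in each addition is at most $\sqrt{\nu'}\mu^{1/8}$ outside a fraction $\lesssim\mu^{1/4}$. For $X$, this gives \eqref{eq:in}.

\emph{Entering a span.} Let $u$ solve \eqref{eq:filter} for the field after the addition, with $u(\tau)=v$. Let $\hat u$ be the dominant solution for this field, and put $u^*=\hat u/|\hat u(\tau)|$. Discard the cell if $|u(\tau+4J)|<1/2$ or if $\hat u$ is not straight at $\tau$. By \eqref{eq:aux} and Lemma~\ref{lem:reg}, this removes a fraction $\lesssim\sqrt\mu$.

At time $\tau+J/2$, we have $|\det(u,u^*)|\le e^{-J/2}$, $|u|\in[\frac12,1]$, and $|u^*|\in[\frac34,1]$. Orthogonal projection gives an $\alpha\in\mathbb C$ with $\frac13\le|\alpha|\le\frac43$ and $|u-\alpha u^*|\le2e^{-J/2}$ at that time. By contractivity, the bound persists at all later times, and these include the support of $\Phi_j$. Define the level $y=x(\tau)-\ln|\alpha|^2$. By \eqref{eq:straight}, the integrand of $G_j(y)$ is supported in the window, where $\omega(|\alpha u^*|)=1$. Therefore
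\[
\bigl|F_j-e^{-2\ii\arg\alpha}G_j^{\mathrm{start}}(y)\bigr|\le cJe^{-J/2}.
\]

\emph{Leaving the span.} Use the dominant solution from Lemma~\ref{lem:span}. Let the new time $\tau'$ be the smallest $t$ with $x^{\mathrm{end}}(t)=y$, and let
\[
v'=e^{\ii\arg\alpha}\,\hat u^{\mathrm{end}}(\tau')/|\hat u^{\mathrm{end}}(\tau')| .
\]
If the new mark is regular, then by \eqref{eq:straight} its output is exactly $e^{-2\ii\arg\alpha}G_j^{\mathrm{end}}(y)$.

We check that the new marks form a marking. Extend the times with period $T$ and the levels with period $\ell$. If two consecutive times differ by $r$, then by \eqref{eq:straight} their levels differ by at least $(1-\sqrt\mu)r-3$. Since $|x'|\le1$, the new times are in the same order and differ by at least as much. The initial gaps are at least $J+1$, so for small $\mu$ all gaps stay above $J/2$ through the $M$ spans.

Lemma~\ref{lem:reg} thus applies at every stage, and the discarded fraction is $\lesssim\sqrt\mu$ in total. By Lemma~\ref{lem:span} and Markov's inequality, $G_j(y)$ changes by at most $\zeta/(M\mu)$ over a span, outside a fraction $\lesssim\mu$. After $W_M$ has been added, Lemma~\ref{lem:demux} provides $\hat V$. Summing the errors gives \eqref{eq:out}, and the exceptional fractions sum to $\lesssim\mu^{1/4}$.
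\end{IEEEproof}

\section{Proof of Theorem~\ref{th:lb}}\label{app:lb}

Put $\kappa_0=2\mu^4$, so that $\zeta\le\mu^2$ for $\kappa\le\kappa_0$. By \eqref{eq:scale}, $\Lambda$ is as large as needed once $N\ge N_0(\mu,K)$.

For each $k\in\mcK$, complete $X_k/\sqrt\mu$ to a white noise by adding independent modes outside channel $k$. Let $\bXi_k$ consist of the integrals of this noise against the $n_k$ functions \eqref{eq:basis} of the channel. Its entries are i.i.d.\ standard complex Gaussian, and $\bXi_k\to X_k\to Y_k$ is a Markov chain. By Parseval's identity for $b_j'$, each of these functions has energy at most $c(KJ/\Lambda)^2$ outside its channel. Hence the entry $\Xi_*$ that corresponds to $Z_0$ satisfies
\begin{equation}\label{eq:leak}
\E|Z_0-\sqrt\mu\,\Xi_*|^2\le c\mu(KJ/\Lambda)^2\le\mu^2 .
\end{equation}

The projection of $q_0$ onto channel $k$ is deterministic. Lemma~\ref{lem:demux} therefore gives an estimate $\hat V_0$ of $V_0$ from side information alone. Call a cell \emph{good} if \eqref{eq:in}, \eqref{eq:out}, and $|\hat V_0-V_0|\le\varepsilon$ hold for all $j$. Let $S_k$ contain the side information for $\hat V$ and $\hat V_0$ and one bit per cell that tells whether it is good. Its length is at most $cnJ^{-1/2}$ bits.

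With $a=\SNR/(1+\SNR)$, estimate $\Xi_*$ by $a(\hat V-\hat V_0)/\sqrt\mu$ in good cells and by $0$ in the others. In a good cell, $\hat V-\hat V_0$ is within $c\mu^{1/2+1/9}$ of $\sum_{m=0}^MZ_m$. The variables $\Xi_*,Z_1,\dots,Z_M$ are uncorrelated, so
\[
\E\Bigl|\Xi_*-a\Bigl(\Xi_*+\mu^{-1/2}\sum_{m=1}^MZ_m\Bigr)\Bigr|^2\le(1-a)^2+\frac{a^2}{\SNR}=\frac1{1+\SNR}.
\]
By the Cauchy--Schwarz inequality, the other cells contribute at most $c\mu^{1/10}$ to the average mean-square error. This average is thus at most $(1+\SNR)^{-1}+c\mu^{1/10}$. The Gaussian maximum-entropy bound and Jensen's inequality give
\begin{align*}
\sum_{k\in\mcK}I(X_k;Y_k)&\ge\sum_{k\in\mcK}\bigl[I(\bXi_k;Y_k,S_k)-H(S_k)\bigr]\\
&\ge-\Bigl(\sum_{k\in\mcK}n_k\Bigr)\log_2\Bigl(\frac1{1+\SNR}+c\mu^{1/10}\Bigr)-c|\mcK|nJ^{-1/2}.
\end{align*}
Use \eqref{eq:count} and choose $\mu$ small in terms of $M$, $D$, $\SNR$, and $\delta$. This choice does not involve $K$.\hfill\IEEEQED

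\section{Proof of Theorem~\ref{th:cap}}\label{app:cap}

The lower bound is Theorem~\ref{th:lb} with all $K$ channels and $A_0=0$.

For the upper bound, we estimate $h(Y)$ and $h(Y|X)$ separately, as in \cite{kramer15}. Take any input of mean power at most $KP$. Scale the Fourier coefficients so that a flat Gaussian signal of power $P$ in one channel has coefficients of variance $P$. Conservation of energy gives
\[
h(Y)\le Kn\log_2\bigl(\pi e(P+\PASE)\bigr).
\]
The volume argument of \cite{kramer15} does not bound $h(Y|X)$ here, because the receivers discard the modes outside the band. We instead treat each noise field as a signal. By the chain rule,
\[
h(Y|X)=Kn\log_2\frac{\pi e\PASE}{M}+\sum_{m=1}^{M-1}I(W_m;Y\,|\,X,W_1,\dots,W_{m-1}).
\]

Given $X,W_1,\dots,W_{m-1}$, the field that arrives at the $m$th noise source is smooth and deterministic. By Markov's inequality, its power is at most $DK\PASE/M$, except with probability $M(1+\SNR)/D$. Take it as $A_0$ in Theorem~\ref{th:lb}, with $W_m$ as the signal and the remaining $M-m$ spans as the link. This link has signal-to-noise ratio $1/(M-m)$, memory at least $N/M$, and nonlinearity parameter at most $\kappa/\SNR^2$. The components of $W_m$ in different channels are independent, so the joint mutual information is at least the sum over the channels. Mutual information is nonnegative on the exceptional event.

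Choose $D$ large, then $\kappa_0$ small, both independently of $K$, and then $N_0$ large. We obtain
\[
I(W_m;Y\,|\,X,W_1,\dots,W_{m-1})\ge Kn\Bigl(\log_2\frac{M-m+1}{M-m}-\frac\delta M\Bigr).
\]
The logarithms sum to $\log_2M$. Hence $h(Y|X)\ge Kn\bigl(\log_2(\pi e\PASE)-\delta\bigr)$, and the upper bound follows.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:prelog}}\label{app:prelog}

Let all users send flat Gaussian signals, so that $q_0=0$ and $D=1$. Put $\Sigma=\min\{\SNR,\kappa^{-2}\}$. We may assume that $\Sigma$ is large in terms of $M$ and $\delta$, since otherwise the bound follows by increasing the constant. Choose
\[
\mu=\Sigma^{-\delta/9},\qquad\rho=\Sigma^{-1/2}\mu^{-4},\qquad\text{so that}\quad\mu/\rho^2=\Sigma^{1-\delta}.
\]
As $N\to\infty$, we have $\Lambda\to\infty$. Let $\bV_k$ be the vector of the $n_k$ outputs $V$ in channel $k$, and let $[\bV_k]$ be its rounding to the lattice $\rho(\mathbb Z+\ii\mathbb Z)$.

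\emph{Both ends nearly know $[\bV_k]$.} We have $\nu\le\mu/\Sigma$ and $\zeta/\mu\le\mu\rho$. By \eqref{eq:out} and Chebyshev's inequality for the $Z_m$, we get $|\hat V-V|\le\rho$ outside a fraction $2\mu^{1/5}$ of the cells. Here $\hat V$ is computed from $Y_k$ and a message $S_k$. By Lemma~\ref{lem:demux} for the launched field, an equally good estimate can be computed from $X_k$ and a message $S_k'$. Both messages have at most $cn$ bits.

An estimate within $\rho$ leaves at most $c$ possible values for an entry of $[\bV_k]$. In any case, there are at most $(cJ/\rho)^2$ values. Since $\mu^{1/5}\ln(J/\rho)\le1$, Fano's argument gives
\[
\sum_k\bigl[H([\bV_k]\,|\,Y_k,S_k)+H([\bV_k]\,|\,X_k,S_k')\bigr]\le cKn .
\]
For a discrete variable $\Theta$, one has $I(A;B)\ge H(\Theta)-H(\Theta|A)-H(\Theta|B)$. Subtracting also the entropies of the two messages, we obtain
\begin{equation}\label{eq:common}
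\sum_kI(X_k;Y_k)\ge\sum_kH([\bV_k])-cKn .
\end{equation}

\emph{The entropy of $[\bV_k]$.} The linearization \eqref{eq:in} is too coarse at resolution $\rho$. We use a polynomial approximation and bound its number of preimages by B\'ezout's theorem, as is done for fading channels in \cite{koliander14}.

Fix $\upsilon$ and $k$. Let $\Xi$ be the white noise that generates $X$, and now let $\bXi_k$ consist of its integrals against the functions \eqref{eq:basis} of channel $k$. The bound \eqref{eq:leak} still holds. For $q_0=0$, all initial marks are regular and $V_0=0$. Let $r=\lceil9/\delta\rceil$. By \eqref{eq:poinc}, \eqref{eq:lin}, \eqref{eq:aux}, and \eqref{eq:leak}, each entry satisfies
\begin{equation}\label{eq:poly}
\E|V-V^{(r)}|^2\le c_rJ^2(\mu J)^{r+1}\le\rho^2,\qquad
\E\bigl|\nabla(V^{(r)}-\sqrt\mu\,\Xi_*)\bigr|^2\lesssim\mu^{3/2}.
\end{equation}
For $s\in[0,1]$, put $\Gamma_s=\bV_k^{(r)}+s\rho\,\bXi_k$. Each entry of $\Gamma_s-[\bV_k]$ has mean square at most $c\rho^2$. Therefore
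\begin{equation}\label{eq:up}
h(\Gamma_s)\le H([\bV_k])+n_k\log_2(c\rho^2).
\end{equation}

Condition on the part of $\Xi$ that is orthogonal to $\bXi_k$. Then $\Gamma_s$ is a polynomial map of degree at most $r$ in the $2n_k$ real coordinates of $\bXi_k$. Its Jacobian matrix is $\sqrt\mu\,\bigl((1+s\rho')\mathrm{Id}+\mathsf R\bigr)$, where $\rho'=\rho/\sqrt\mu\le1$. By \eqref{eq:poly}, $\E\|\mathsf R\|_{\mathrm{HS}}^2\lesssim n_k\sqrt\mu$.

By Schur's inequality, at most $4\|\mathsf R\|_{\mathrm{HS}}^2$ eigenvalues of $\mathsf R$ have modulus above $1/2$. For these we use $\int_0^1\ln|y+s\rho'|\dd s\ge\ln(\rho'/2e)$, which holds for all $y\in\mathbb C$. Every other eigenvalue contributes a factor of modulus at least $1/2$ to the determinant. Hence
\[
\int_0^1\E\ln\bigl|\det\bigl((1+s\rho')\mathrm{Id}+\mathsf R\bigr)\bigr|\dd s\ \ge\ -2n_k\ln2-4\,\E\|\mathsf R\|_{\mathrm{HS}}^2\ln\frac{2e}{\rho'}\ \ge\ -cn_k .
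\]
Fix an $s$ for which the integrand obeys this bound. The Jacobian is then nonsingular almost surely. By B\'ezout's theorem, a point has at most $r^{2n_k}$ preimages at which the Jacobian is nonsingular. Conditioning reduces entropy, so the change-of-variables formula gives
\[
h(\Gamma_s)\ge h(\bXi_k)+n_k\log_2\mu-cn_k-2n_k\log_2r .
\]
Together with \eqref{eq:up}, this shows that
\[
H([\bV_k])\ge n_k\bigl(\log_2(\mu/\rho^2)-c_\delta\bigr)=n_k\bigl((1-\delta)\log_2\Sigma-c_\delta\bigr).
\]
Insert this into \eqref{eq:common} and use \eqref{eq:count}. Since $J^{-1}\log_2\Sigma\le c_\delta$, the theorem follows.\hfill\IEEEQED

\end{document}
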